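# A Short Proof and a Correction of the Well-Founded State Theorem of Non-Deterministic Approximation Fixpoint Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-deterministic approximation fixpoint theory, due to Heyninck, Arieli and Bogaerts, gives algebraic semantics to formalisms such as disjunctive logic programming. Its central theorem says that the well-founded state exists, is unique, is at least as precise as the Kripke-Kleene state, and approximates all stable fixpoints. We derive these assertions from the Knaster-Tarski argument and one set inclusion. The proof uses no ordinals, works over any partially ordered set, and does not need the original assumptions of monotonicity, exactness and downward closedness. The theorem as stated in 2022 has one more clause, saying that the well-founded state approximates every fixpoint of the underlying operator. That clause is false. We refute it on a two-element lattice and replace it by a necessary and sufficient condition.

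## 1 Introduction

The meaning of a non-monotonic theory is often given by the fixpoints of an operator that is not monotonic. Approximation fixpoint theory (AFT), introduced by Denecker, Marek and Truszczyński [4], studies such an operator through a better-behaved one that acts on pairs of a lower and an upper bound. This yields two canonical approximations, the Kripke-Kleene fixpoint and the well-founded fixpoint.

Disjunctive information calls for operators with several possible outputs. Heyninck, Arieli and Bogaerts [7] developed AFT for such operators. In their theory, the two canonical approximations become *states*, each consisting of a set of lower bounds and a set of upper bounds. Their main general result, [7, Theorem 5], establishes the well-founded state and relates it to the other semantics. Its hardest part is the comparison with the Kripke-Kleene state. The usual deterministic argument is unavailable here, because the well-founded state need not be a fixpoint of the operator that defines the Kripke-Kleene state.

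The purpose of this paper is to give a short proof of that theorem. The idea is that one of the two inclusions in the missing fixpoint equation still holds, and that this inclusion suffices. The contributions are the following:

1. We prove that the well-founded state exists, is unique, is at least as precise as the Kripke-Kleene state, and approximates every stable fixpoint (Theorem 1). This holds for every map from pairs of elements to pairs of subsets of a partially ordered set.
2. We show that the remaining clause of [7, Theorem 5], on arbitrary fixpoints of the approximated operator, is false (Example 2). It is true for the Kripke-Kleene state (Theorem 1), and we determine exactly which pairs the well-founded state approximates (Proposition 1).
3. We show that dropping the original assumptions loses no guarantee of non-emptiness or consistency, since on infinite lattices they ensure neither (Examples 4 and 5).

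**Relation with the previous proof.** The proof in [7] first equips the states with a complete lattice structure. It then compares the iterations leading to the two states by transfinite induction [7, Lemma 15]. The successor step contains a second recursion through the earlier stages and uses the monotonicity of the approximating operator. A further iteration handles the stable fixpoints. Our proof inspects only the final state. It consists of Lemma 1 and the proof of Theorem 1, and it takes only definitions from [7]. Statement numbers and corrections refer to the 2022 preprint of [7]; we have not compared them with the journal version.

**Outline of this paper.** Section 2 gives the definitions and the original statement. Section 3 contains the whole proof. Section 4 treats the false clause and the role of the assumptions. Section 5 discusses related work, and Section 6 concludes.

## 2 Background and Preliminaries

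We recall from [7] the notions of non-deterministic AFT (Section 2.1), the theorem in question (Section 2.2), and the operator used in our examples (Section 2.3).

**Remark 1.** Throughout, $\langle\mathcal L,\le\rangle$ is a partially ordered set. Lower-case letters denote its elements, capitals its subsets, and bold capitals pairs of subsets. Inclusions, unions and intersections of pairs are taken componentwise. The upward and downward closures of $X$ are written $X{\uparrow}$ and $X{\downarrow}$.

### 2.1 Non-Deterministic Approximation Fixpoint Theory

Pairs of elements are ordered by letting $(x,y)\le_i(x',y')$ iff $x\le x'$ and $y'\le y$. Pairs of sets are compared by the Smyth order on lower bounds and the reversed Hoare order on upper bounds. In terms of closures, this reads as follows.

**Definition 1.** We write $(X,Y)\preceq^A_i(X',Y')$, and call $(X',Y')$ *at least as precise* as $(X,Y)$, if $X'\subseteq X{\uparrow}$ and $Y'\subseteq Y{\downarrow}$. A *state* is a pair $(X,Y)$ with $X=X{\uparrow}$ and $Y=Y{\downarrow}$. It *approximates* $(x,y)$ if $(X,Y)\preceq^A_i(\{x\},\{y\})$.

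As in [7], the components of a state may be empty. For a state $\mathbf X$ and any pair of sets $\mathbf Z$, the definition says that

$$\mathbf X\preceq^A_i\mathbf Z\quad\text{iff}\quad\mathbf Z\subseteq\mathbf X. \tag{1}$$

**Definition 2.** A *pair operator* is any map $\mathcal O=(\mathcal O_l,\mathcal O_u):\mathcal L^2\to\wp(\mathcal L)\times\wp(\mathcal L)$.

- A *fixpoint* of $\mathcal O$ is a pair $(x,y)$ with $x\in\mathcal O_l(x,y)$ and $y\in\mathcal O_u(x,y)$.
- $\mathcal O$ is *exact* if $\mathcal O_l(x,x)=\mathcal O_u(x,x)$ for all $x$. It then *approximates* the operator $O$ given by $O(x)=\mathcal O_l(x,x)$. A *fixpoint* of $O$ is an element $x\in O(x)$.
- $\mathcal O$ is *monotonic* if $(x,y)\le_i(x',y')$ implies $\mathcal O(x,y)\preceq^A_i\mathcal O(x',y')$.
- $\mathcal O$ is *symmetric* if $\mathcal O_u(x,y)=\mathcal O_l(y,x)$ for all $x,y$.

A *non-deterministic approximating operator* (ndao) is an exact, monotonic pair operator on a lattice whose values have non-empty components.

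**Definition 3.** The *state operator* derived from a pair operator $\mathcal O$ is

$$\mathcal O'(X,Y)=\Big(\bigcup_{x\in X,\ y\in Y}\mathcal O_l(x,y){\uparrow},\ \ \bigcup_{x\in X,\ y\in Y}\mathcal O_u(x,y){\downarrow}\Big).$$

We allow any pair of sets as an argument of $\mathcal O'$. All values of $\mathcal O'$ are states, so its fixpoints are the same as when the arguments are restricted to states.

**Definition 4.** Given a pair operator $\mathcal O$, let

$$C_l(y)=\min\{x\mid x\in\mathcal O_l(x,y)\},\qquad C_u(x)=\min\{y\mid y\in\mathcal O_u(x,y)\},$$

where $\min$ denotes the set of $\le$-minimal elements.

- The *stable operator* is the pair operator $S(\mathcal O)(x,y)=(C_l(y),C_u(x))$. Its fixpoints are the *stable fixpoints* of $\mathcal O$.
- The *Kripke-Kleene state* $\mathsf{KK}(\mathcal O)$ is the $\preceq^A_i$-least fixpoint of $\mathcal O'$.
- The *well-founded state* is $\mathsf{WF}(\mathcal O)=\mathsf{KK}(S(\mathcal O))$.

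### 2.2 The Original Statement

An element $x$ is a *pre-fixpoint* of $G:\mathcal L\to\wp(\mathcal L)$ if $x\in G(x){\uparrow}$. The operator $G$ is *downward closed* if the greatest lower bound of every strictly descending, ordinal-indexed sequence of pre-fixpoints is a pre-fixpoint.

Theorem 5 of [7] assumes that $\mathcal O$ is an ndao and that every $\mathcal O_l(\cdot,y)$ is downward closed. It makes four assertions:

- **(W1)** $\mathsf{WF}(\mathcal O)$ exists and is unique.
- **(W2)** $\mathsf{KK}(\mathcal O)\preceq^A_i\mathsf{WF}(\mathcal O)$.
- **(W3)** $\mathsf{WF}(\mathcal O)$ approximates every stable fixpoint of $\mathcal O$.
- **(W4)** If $\mathcal O$ approximates $O$ and $x\in O(x)$, then $\mathsf{WF}(\mathcal O)$ approximates $(x,x)$.

We prove (W1)–(W3) without these assumptions, and we refute (W4) under them.

### 2.3 Disjunctive Logic Programming

For our examples, a *program* $\mathcal P$ is a finite set of rules

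$$\bigvee\Delta\leftarrow\bigwedge_{p\in B}p\ \wedge\bigwedge_{q\in N}\neg q,$$

where $\Delta\ne\emptyset$, $B$ and $N$ are finite sets of atoms. The lattice $\mathcal L$ is the powerset of the atoms of $\mathcal P$. Let $H(x,y)$ be the set of heads $\Delta$ of the rules with $B\subseteq x$ and $N\cap y=\emptyset$. The symmetric ndao $\mathcal{IC}_{\mathcal P}$ of [7] is determined by

$$\mathcal{IC}^{\,l}_{\mathcal P}(x,y)=\Big\{z\subseteq\bigcup H(x,y)\ \Big|\ z\cap\Delta\ne\emptyset\text{ for all }\Delta\in H(x,y)\Big\}.$$

The operator that it approximates is denoted $IC_{\mathcal P}$.

## 3 State Semantics

We first construct the Kripke-Kleene state of an arbitrary pair operator (Section 3.1). We then apply the construction to both $\mathcal O$ and $S(\mathcal O)$ (Section 3.2).

### 3.1 Kripke-Kleene States

By (1), the least precise fixpoint of a state operator is its largest fixpoint under inclusion. It is therefore given by the classical argument of Knaster and Tarski [13], which we include in full.

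**Lemma 1.** *For every pair operator $\mathcal F$, the state $\mathsf{KK}(\mathcal F)$ exists and is unique. Moreover, for every pair of sets $\mathbf Z$,*

$$\mathbf Z\subseteq\mathcal F'(\mathbf Z)\quad\text{implies}\quad\mathsf{KK}(\mathcal F)\preceq^A_i\mathbf Z. \tag{2}$$

*Proof.* By Definition 3, $\mathcal F'$ preserves inclusion. Let $\mathbf K$ be the union of all $\mathbf Z$ with $\mathbf Z\subseteq\mathcal F'(\mathbf Z)$. Each of them satisfies $\mathbf Z\subseteq\mathcal F'(\mathbf Z)\subseteq\mathcal F'(\mathbf K)$, so $\mathbf K\subseteq\mathcal F'(\mathbf K)$. Applying $\mathcal F'$ to this inclusion shows that $\mathcal F'(\mathbf K)$ is itself one of the pairs in the union. Hence $\mathbf K=\mathcal F'(\mathbf K)$, and in particular $\mathbf K$ is a state.

By (1), $\mathbf K\preceq^A_i\mathbf Z$ for every $\mathbf Z$ in the union, and these include all fixpoints of $\mathcal F'$. So $\mathbf K$ is a least fixpoint and satisfies (2). It is unique because, by (1), $\preceq^A_i$ is antisymmetric on states. ∎

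### 3.2 Well-Founded States

**Theorem 1.** *Let $\mathcal O$ be any pair operator on a partially ordered set. Then:*

1. *$\mathsf{KK}(\mathcal O)$ and $\mathsf{WF}(\mathcal O)$ exist and are unique.*
2. *$\mathsf{KK}(\mathcal O)\preceq^A_i\mathsf{WF}(\mathcal O)$.*
3. *$\mathsf{WF}(\mathcal O)$ approximates every stable fixpoint of $\mathcal O$.*
4. *$\mathsf{KK}(\mathcal O)$ approximates every fixpoint of $\mathcal O$. In particular, if $\mathcal O$ approximates $O$ and $x\in O(x)$, then $\mathsf{KK}(\mathcal O)$ approximates $(x,x)$.*

*Proof.* Item 1 is Lemma 1 for $\mathcal F=\mathcal O$ and $\mathcal F=S(\mathcal O)$.

For item 2, let $\mathsf{WF}(\mathcal O)=(X,Y)$, so that

$$(X,Y)=S(\mathcal O)'(X,Y). \tag{3}$$

By (2), it suffices to show that $(X,Y)\subseteq\mathcal O'(X,Y)$.

- Let $w\in X$. By (3), $w\ge x$ for some $x\in C_l(y)$ with $y\in Y$. By (3) again, *this $x$ itself belongs to $X$*. Since $x\in\mathcal O_l(x,y)$ by the definition of $C_l$, the element $w$ lies in the first component of $\mathcal O'(X,Y)$.
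- Let $z\in Y$. By (3), $z\le y$ for some $y\in C_u(x)$ with $x\in X$, and this $y$ belongs to $Y$. Since $y\in\mathcal O_u(x,y)$, the element $z$ lies in the second component of $\mathcal O'(X,Y)$.

For items 3 and 4, a fixpoint $(x,y)$ of a pair operator $\mathcal F$ satisfies $(\{x\},\{y\})\subseteq\mathcal F'(\{x\},\{y\})$. Apply (2) with $\mathcal F=S(\mathcal O)$ and $\mathcal F=\mathcal O$, respectively. ∎

This completes the proof of (W1)–(W3). The inclusion used for item 2 can be strict, as the next example shows.

**Example 1.** Let $\mathcal P=\{p\vee q\leftarrow\}$. Both components of $\mathcal{IC}_{\mathcal P}$ are constantly $\{\{p\},\{q\},\{p,q\}\}$, so $C_l$ and $C_u$ are constantly $\{\{p\},\{q\}\}$. The second component of $\mathsf{WF}(\mathcal{IC}_{\mathcal P})$ is therefore $\{\emptyset,\{p\},\{q\}\}$. Applying $\mathcal{IC}'_{\mathcal P}$ adds $\{p,q\}$ to it. Thus the well-founded state is not a fixpoint of $\mathcal{IC}'_{\mathcal P}$.

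**Remark 2.** The two states are also described in [7] as limits of iterations. This agrees with Definition 4 by the following standard argument [3]. Start from $(\mathcal L,\mathcal L)$, which is $(\{\bot\}{\uparrow},\{\top\}{\downarrow})$ in a bounded lattice. Apply $\mathcal F'$ at successor stages and take intersections at limits. The condition

$$\mathsf{KK}(\mathcal F)\subseteq\mathbf Z\quad\text{and}\quad\mathcal F'(\mathbf Z)\subseteq\mathbf Z$$

holds initially and is preserved by both operations. So the sequence decreases until it reaches a fixpoint that contains $\mathsf{KK}(\mathcal F)$. By (1) and (2), that fixpoint equals $\mathsf{KK}(\mathcal F)$.

Unions and intersections of states are states. Hence this argument and that of Lemma 1, with $\mathbf Z$ ranging over states, apply to any $\preceq^A_i$-monotonic operator on states. This gives the existence, uniqueness and iterative construction asserted in [7, Theorem 3].

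## 4 The Scope of the Theorem

Nothing in this section is needed for Theorem 1. We refute and replace (W4) in Section 4.1, and we examine the discarded assumptions in Section 4.2.

### 4.1 Fixpoints of the Approximated Operator

**Example 2.** Let $\mathcal P=\{p\leftarrow p\}$, so that $\mathcal L=\{\emptyset,\{p\}\}$ and $\mathcal{IC}_{\mathcal P}(x,y)=(\{x\},\{y\})$. This is a symmetric ndao. Every element is a pre-fixpoint of $\mathcal{IC}^{\,l}_{\mathcal P}(\cdot,y)$, so downward closedness holds. We have $C_l(y)=C_u(x)=\{\emptyset\}$ for all $x,y$, and hence

$$\mathsf{WF}(\mathcal{IC}_{\mathcal P})=(\mathcal L,\{\emptyset\}).$$

Now $\{p\}\in IC_{\mathcal P}(\{p\})$, but $\{p\}$ is not in the second component of this state. **Thus (W4) is false.**

Restricting (W4) to minimal fixpoints does not help, since it can fail even for a unique fixpoint.

**Example 3.** Let $\mathcal P=\{p\leftarrow p;\ \ q\leftarrow\neg p\wedge\neg q\}$. On the inputs $\emptyset$, $\{q\}$, $\{p\}$, $\{p,q\}$, the only outputs of $IC_{\mathcal P}$ are $\{q\}$, $\emptyset$, $\{p\}$, $\{p\}$, respectively. So $\{p\}$ is its only fixpoint. However, $C_u(\emptyset)=\{\{q\}\}$, and $C_u(x)=\{\emptyset\}$ for $x\neq\emptyset$. By (3), no member of the second component of the well-founded state contains $p$.

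The exact condition is the following.

**Proposition 1.** *Let $\mathcal O$ be a pair operator. Then $\mathsf{WF}(\mathcal O)$ approximates $(x_0,y_0)$ iff there are pairs $(x_1,y_1),(x_2,y_2),\dots$ such that, for all $n\ge0$,*

$$x_n\in C_l(y_{n+1}){\uparrow}\quad\text{and}\quad y_n\in C_u(x_{n+1}){\downarrow}.$$

*Proof.* $[\Rightarrow]$ Let $\mathsf{WF}(\mathcal O)=(X,Y)$. Given $x_n\in X$ and $y_n\in Y$, equation (3) provides suitable $y_{n+1}\in Y$ and $x_{n+1}\in X$.

$[\Leftarrow]$ The pair $\mathbf Z=(\{x_n\mid n\ge0\},\{y_n\mid n\ge0\})$ satisfies $\mathbf Z\subseteq S(\mathcal O)'(\mathbf Z)$. Apply (2). ∎

So the conclusion of (W4) holds for a fixpoint $x$ of $O$ exactly when such a sequence starts at $(x,x)$. If $(x,x)$ is stable, the constant sequence will do.

### 4.2 Non-Emptiness and Consistency

Downward closedness is introduced in [7] to make $C_l(y)$ non-empty. Whenever the stable operator has non-empty values, the state given by Theorem 1 has non-empty components too.

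**Proposition 2.** *Let $\mathcal O$ be a pair operator on a partially ordered set with least element $\bot$ and greatest element $\top$. If $C_l(\bot)$ and $C_u(\top)$ are non-empty, then so are both components of $\mathsf{WF}(\mathcal O)$. This applies in particular if $\mathcal O$ is a symmetric ndao on a complete lattice and every $\mathcal O_l(\cdot,y)$ is downward closed.*

*Proof.* For the first claim, apply Proposition 1 to the constant sequence $(\top,\bot)$.

For the second, we repeat the argument of [7, Proposition 13], which builds on [12]. Fix $y$ and let $G=\mathcal O_l(\cdot,y)$. Since $G(\top)\ne\emptyset$, the element $\top$ is a pre-fixpoint. Descend from $\top$ through strictly smaller pre-fixpoints, taking greatest lower bounds at limits. The descent must stop, and it does so at a minimal pre-fixpoint $w$.

Choose $z\in G(w)$ with $z\le w$. Monotonicity gives $G(w)\subseteq G(z){\uparrow}$, so $z$ is a pre-fixpoint and $z=w$. Thus $w$ is a fixpoint of $G$. It is a minimal one, because fixpoints are pre-fixpoints. Hence $C_l(y)\ne\emptyset$, and symmetry gives $C_u=C_l$. ∎

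Without symmetry, the assumptions of [7, Theorem 5] allow the well-founded state to be empty. So (W1) cannot be read as a claim of non-emptiness.

**Example 4.** On the chain $\mathbb N\cup\{\infty\}$, let

$$\mathcal O_u(x,y)=\mathbb N\setminus\{y\},\qquad
\mathcal O_l(x,y)=\begin{cases}\{0\}&\text{if }x<y,\\ \mathbb N\setminus\{x\}&\text{if }x=y,\\ \{\infty\}&\text{if }x>y.\end{cases}$$

This operator is exact, and $\mathcal O_u(x,y){\downarrow}=\mathbb N$ for all $x,y$. If $(x,y)<_i(x',y')$, then $x<y$ or $x'>y'$, and in either case $\mathcal O_l(x',y')\subseteq\mathcal O_l(x,y){\uparrow}$. So $\mathcal O$ is an ndao. Downward closedness holds because strictly descending sequences are finite. However, $y\notin\mathcal O_u(x,y)$ for all $x,y$, so $C_u(x)$ is always empty. By (3), $\mathsf{WF}(\mathcal O)=(\emptyset,\emptyset)$.

Finally, call a state $(X,Y)$ *consistent* if $X\cap Y\ne\emptyset$. Theorem 5 of [7] makes no consistency claim, but Theorem 3 there asserts that the Kripke-Kleene state of an exact operator is consistent.

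For an ndao on a finite lattice, this is true. If $z\in X\cap Y$, then the non-empty set $O(z)$ is contained in both components of $\mathcal O'(X,Y)$. So every finite stage of the iteration in Remark 2 is consistent, and the iteration ends at a finite stage. On infinite lattices, the assertion fails.

**Example 5.** Let $\mathcal L=\mathbb N\cup\{\bot,\top\}$, where the natural numbers are pairwise incomparable. This is a complete lattice of finite height. Put $O(n)=\{n+1\}$ and $O(\bot)=O(\top)=\{0\}$. For $x\le y$, let both components of $\mathcal O(x,y)$ be $\bigcup_{x\le z\le y}O(z)$, as in the ultimate operator of [8]. For $x\not\le y$, let $\mathcal O(x,y)=(\{\top\},\{\bot\})$.

Smaller intervals give smaller unions, and $(\{\top\},\{\bot\})$ is at least as precise as any pair of non-empty sets. Hence $\mathcal O$ is an ndao, and downward closedness holds by finite height. By induction on $k\in\mathbb N$, stage $k+1$ of the iteration of $\mathcal O'$ is

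$$\big(\{k,k+1,\dots\}\cup\{\top\},\ \ \{k,k+1,\dots\}\cup\{\bot\}\big),$$

since the only pairs $x\le y$ drawn from these two sets are the pairs $(n,n)$ with $n\ge k$. The intersection of these stages is the fixpoint $(\{\top\},\{\bot\})$. This is $\mathsf{KK}(\mathcal O)$, and it is inconsistent.

## 5 Related Work

Non-deterministic operators entered AFT through the work of Pelov and Truszczyński [12]. The state semantics and assertions (W1)–(W3) are due to Heyninck, Arieli and Bogaerts [7], who extend the work of Heyninck and Arieli [6]. For ndaos, item 4 of Theorem 1 appears in [7, Proposition 8]. The order $\preceq^A_i$ goes back to Alcântara, Damásio and Pereira [1]. The proof in [7] is the only earlier proof of (W1)–(W3) known to us.

The tools used here are classical. Lemma 1 is the Knaster-Tarski argument [13], and (2) is the coinduction principle, dual to Park's fixpoint induction [11]. The proof of item 2 of Theorem 1 adapts the observation of Denecker, Marek and Truszczyński [4] that stable fixpoints are fixpoints of the approximating operator. Our contribution is to notice that, for states, this observation survives as the inclusion $\mathsf{WF}(\mathcal O)\subseteq\mathcal O'(\mathsf{WF}(\mathcal O))$. Proposition 1 is the familiar description of a greatest fixpoint by infinite paths, and it resembles the stable classes of Baral and Subrahmanian [2].

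Later work has varied the underlying definitions. Killen, You and Heyninck [10] propose a different theory of non-deterministic stable revision, and Killen and You [9] adapt AFT to non-deterministic hybrid reasoning. Vanbesien, Bogaerts and Denecker [14] study approximation spaces finer than intervals.

Heyninck [5] defines a constructive stable operator, which selects fixpoints of $\mathcal O_l(\cdot,y)$ and $\mathcal O_u(x,\cdot)$ by reachability instead of minimality. The proof of Theorem 1 never uses minimality. It therefore applies unchanged to that operator, and to any other selection of these fixpoints.

## 6 Summary, Conclusion, and Future Work

The status of the four assertions of [7, Theorem 5] is as follows.

| Assertion | Status | Reference |
|---|---|---|
| (W1) Existence and uniqueness | True for every pair operator | Theorem 1(1) |
| (W2) $\mathsf{KK}(\mathcal O)\preceq^A_i\mathsf{WF}(\mathcal O)$ | True for every pair operator | Theorem 1(2) |
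| (W3) Stable fixpoints are approximated | True for every pair operator | Theorem 1(3) |
| (W4) All fixpoints of $O$ are approximated | False; replaced by an exact criterion | Example 2, Proposition 1 |

The three true assertions rest on two facts. State operators preserve inclusion, and the bounds produced by the stable operator are fixpoints of $\mathcal O_l(\cdot,y)$ or $\mathcal O_u(x,\cdot)$. Assumptions on the operator become relevant when one also asks for non-empty or consistent states. In view of Example 5, it would be useful to find natural conditions that ensure consistency on infinite lattices.
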